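\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,booktabs}

\newtheorem{propo}{Proposition}[section]
\newtheorem{lemma}[propo]{Lemma}
\newtheorem{coro}[propo]{Corollary}
\newtheorem{thm}{Theorem}

\def\reals{{\mathbb R}}
\def\Z{{\mathbb Z}}
\def\E{{\mathbb E}}
\def\Pr{{\mathbb P}}
\def\ind{{\mathbb I}}
\def\cQ{{\cal Q}}
\def\cP{{\cal P}}
\def\cE{{\cal E}}
\def\cA{{\cal A}}
\def\bU{\overline{U}}
\def\bs{\bar{\sigma}}
\def\eps{\varepsilon}
\def\dH{d_{\rm H}}

\title{Beyond the Typical Neighborhood:\\ Sharp Exponents for Entropy Estimation\\ under Near-Functional Dependence}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Nearest neighbor estimators of entropy and mutual information break down when one variable is nearly a function of another. Several methods respond by adapting to the local geometry of the samples. We determine how far {\em any} method can go. Let $Y=g(X)+\sigma U$, where $X$ is $d$-dimensional and $g$ is $\beta$-H\"older with $\beta\ge2$. The function $g$, the level $\sigma$, the density of $X$ and the conditional law of $U$ are all unknown. From $n$ samples, the entropy can be estimated consistently down to $\sigma=n^{-\gamma_1+o(1)}$, and no further, where
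\[
\gamma_1=\frac{\beta}{d}+\max\Big\{\frac{2}{3d-1},\frac1{d+2}\Big\}.
\]
We also find the exponent up to which bounded error is possible, the leading term of the minimax error beyond it, and the exponents for symmetric and Gaussian noise. All the exponents exceed $\beta/d$, where the noise falls below the error of interpolating $g$ and where averages of bounded local scores fail. The optimal estimators rely on a vanishing fraction of the neighborhoods: very close pairs and nearly collinear triples. The converse rests on a new bound for the joint law of nearest neighbor distances and directions.
\end{abstract}

\section{Introduction}

Mutual information is used to find strong relationships in data, and strong relationships are where it is hardest to estimate. If $Y$ is within $\sigma$ of a function of $X$, the samples occupy a thin layer around a surface, and the information is governed by the thickness and profile of that layer. The Kozachenko--Leonenko (KL) estimator \cite{KL87} and the estimator of Kraskov, St\"ogbauer and Grassberger (KSG) \cite{KSG04} treat the density as constant on each nearest neighbor ball, so they cannot see a layer that is thinner than the ball. Gao, Ver Steeg and Galstyan \cite{GVG15a} showed that, as a result, these estimators need a number of samples exponential in the mutual information.

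The remedies proposed in \cite{GVG15a,GVG15b,LP16} fit a box or a Gaussian to each neighborhood. Gao, Oh and Viswanath \cite{GOV16} placed them in a common local likelihood framework and introduced the $k$-LNN estimator, whose asymptotic bias is a universal constant. Their experiments on $Y=g(X)+\sigma U$ show large gains as $\sigma\to0$, but their theory keeps the distribution fixed. They ask whether such gains can be seen asymptotically, and whether an estimator can exploit a low dimensional structure that it is not told about. Behind both questions is a more basic one: {\em how thin can the layer be before $n$ samples no longer determine its entropy?}

There is a natural guess. Neighboring samples are $n^{-1/d}$ apart, and between them a $\beta$-H\"older function is uncertain by $n^{-\beta/d}$, even without noise. So one expects smaller noise to be lost in the unknown function. We show that this guess is a real barrier for estimators that average bounded scores over all neighborhoods, and that it misses the true limit by a polynomial factor.

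\medskip\noindent
{\bf Main Results}: Write $\sigma=n^{-\gamma}$, and let $Y$ have dimension $D$.
\begin{enumerate}
\item {\bf Moment} estimation: We recover the local moments of the noise from atypical neighborhoods, at noise levels far below $n^{-\beta/d}$.
\item {\bf Entropy} estimation: The minimax error tends to zero for $\gamma<\gamma_1$, is of constant order for $\gamma_1<\gamma<\gamma_2$, and equals $\frac D2(\gamma-\gamma_2+o(1))\log n$ for $\gamma>\gamma_2$. Both exponents are explicit and do not depend on $D$. The converse at $\gamma_1$ is the main technical result.
\item {\bf Noise shape}: The limit of consistency moves to $(\beta+1)/d$ for symmetric noise, and to $\gamma_2$ for Gaussian noise.
\item {\bf Mutual information}: With $n$ samples one can consistently measure $(D\gamma_1+o(1))\log n$ nats, and no more. For two scalar variables this is $(\beta+1+o(1))\log n$.
\item {\bf Barrier}: Every estimator on which each sample has influence $n^{-1+o(1)}$ fails for $\gamma>\beta/d$. This covers $k$-LNN with clipped summands, for every degree and kernel.
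\end{enumerate}
Sections \ref{sec:moments}--\ref{sec:barrier} present these results in turn. Section \ref{sec:discussion} discusses related work, and the proofs follow it.

\section{Local moment estimation from rare neighborhoods}
\label{sec:moments}

We observe $n$ i.i.d.\ copies of $(X,Y)\in[0,1]^d\times\reals^D$, where
\begin{equation}\label{eq:model}
Y=g(X)+\sigma U,\qquad 0<\sigma\le1 .
\end{equation}
Here $X$ has density $p$, and given $X=x$ the noise $U$ has mean zero and density $q_x$. Fix $\beta\ge2$, $\alpha\in(0,1]$ and $L\ge L_0$, where $L_0=L_0(d,D,\beta)$ is a large enough constant. Put $\ell=\lceil\beta\rceil-1$. The norm $\|f\|_\beta$ is the largest of the sup norms of the derivatives of $f$ of order at most $\ell$ and the $(\beta-\ell)$-H\"older constants of those of order $\ell$. Let $\cQ$ be the set of densities $q$ on $\reals^D$ with
\[
\int e^{|u|}q(u)\,du\le L,\qquad \int q^{1+\alpha}\le L,\qquad \int|q(u+v)-q(u)|\,du\le L|v|^\alpha\quad\text{for all }v .
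\]
Both uniform and Gaussian noise are allowed. Our assumptions are:
\begin{itemize}
\item[(A1)] $\|g\|_\beta\le L$, $\|p\|_\beta\le L$ and $p\ge1/L$ on $[0,1]^d$.
\item[(A2)] $q_x\in\cQ$ and $\int e^{|u|}|q_x(u)-q_{x'}(u)|\,du\le L|x-x'|$ for all $x,x'$.
\end{itemize}
Throughout, $\lambda=\log n$, and $\chi\ge0$ is a smooth function supported in $[-1,1]^d$ with $\sum_{z\in\Z^d}\chi(\cdot-z)=1$. Constants in $\lesssim$, $\asymp$ and $O(\cdot)$ never depend on $n$ or on the unknown $(p,g,q,\sigma)$.

Fix a point $x_0\in(0,1)^d$, a unit vector $\theta\in\reals^D$ and an order $k\ge2$. Let $V,V',V''$ be independent, each with the law of $\sigma\,\theta\cdot U$ given $X=x_0$. The goal of this section is to estimate $\E V^k$.

The first half of the sample gives a rough fit of $\theta\cdot g$. Set $h=n^{-1/d}\lambda^2$. For $z\in\Z^d$, let $P_z$ be a polynomial of degree at most $\ell$ that minimizes $\max|\theta\cdot Y_i-P_z(X_i)|$ over the first-half points in $h(z+[-1,1]^d)$. Put $\widehat g(x)=\sum_z\chi(x/h-z)P_z(x)$. On the second half, form the residuals $Z_i=\theta\cdot Y_i-\widehat g(X_i)$.

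For small $\sigma$ a residual consists almost entirely of fitting error, so we look for configurations in which that error cancels. Given a weight $\omega$ and a function $F$ of two or three observations, write
\[
\langle F\rangle_\omega=\frac{\sum\omega F}{\sum\omega},
\]
where the sums run over ordered tuples of distinct second-half observations. The ratio is zero if its denominator vanishes. Let $B$ be the cube of side $1/\lambda$ centered at $x_0$. Let $K$ be a bounded even kernel on the unit ball with $\int KP=P(0)$ for every polynomial $P$ of degree at most $\max\{k,\beta\}$. We use four statistics.
\begin{itemize}
\item[(P)] {\em Close pairs.} With $\eps=n^{-1/d}$, take $F=(Z_1-Z_2)^k$ and
$\omega=\ind\{X_1\in B,\ |X_2-X_1|\le h\eps\}$.
\item[(T)] {\em Collinear triples.} Put $r=n^{-1/(3d-1)}$, and write $X_3=(1-a)X_1+aX_2+v$ with $v\perp X_2-X_1$. Take $F=(Z_3-(1-a)Z_1-aZ_2)^k$ and
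\[
\omega=\ind\big\{X_1\in B,\ hr/2\le|X_2-X_1|\le hr,\ |a-\tfrac12|\le1/\lambda,\ |v|\le hr^2\big\}.
\]
\item[(W)] {\em Weighted pairs.} With $\eps=n^{-1/(d+2)}$, take $F=(Z_1-Z_3)(Z_1-Z_2)^{k-1}$ and
\[
\omega=\ind\{X_1,X_3\in B,\ |X_3-X_1|\le\eps\}\;K\Big(\frac{X_2-X_1}{h\eps}\Big).
\]
\item[(E)] {\em Extrapolated pairs}, for $k=2$. With $\eps=n^{-1/(4\beta+d-4)}$ and $\zeta(x)=\chi(2\lambda(x-x_0))$, take $F=(Z_1-Z_2)^2$ and
\[
\omega=\zeta(X_1)\zeta(X_2)\,(2K-K*K)\Big(\frac{X_2-X_1}{h\eps}\Big).
\]
\end{itemize}
None of them uses $\sigma$. Each has a target, and a margin $\delta$ by which it passes the exponent $\beta/d$:
\begin{center}
\begin{tabular}{lcccc}
\toprule
 & (P) & (T) & (W) & (E)\\ \midrule
target & $\E(V-V')^k$ & $\E\big(V''-\frac{V+V'}2\big)^k$ & $\E\,V(V-V')^{k-1}$ & $2\,\E V^2$\\[3pt]
margin $\delta$ & $\frac1d$ & $\frac2{3d-1}$ & $\frac1{d+2}$ & $\frac{\beta}{4\beta+d-4}$\\
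\bottomrule
\end{tabular}
\end{center}

\begin{propo}\label{pro:moments}
Take any of the four statistics. Let $0<\gamma<\beta/d+\delta$ and $\bs=\max\{\sigma,n^{-\gamma}\}$. Then
\[
\bs^{-k}\big(\langle F\rangle_\omega-{\rm target}\big)\to0
\]
in probability, uniformly over {\rm (A1)}, {\rm (A2)} and $\sigma\in(0,1]$.
\end{propo}

The proof is in Section \ref{proof:moments}. Each target equals $c_k\E V^k$ plus a fixed combination of products of lower moments of total order $k$. We have $c_k=1+2(-1/2)^k\ne0$ for (T) and $c_k=1$ for (W). Starting from $\E V=0$, either statistic therefore gives every moment $\E V^k$ with error $o_P(\bs^k)$. For (P), $c_k=1+(-1)^k$ vanishes when $k$ is odd.

\section{Thresholds for entropy estimation}
\label{sec:main}

The quantity to be estimated is
\begin{equation}\label{eq:entropy}
H(Y|X)=D\log\sigma+\int p(x)H(q_x)\,dx .
\end{equation}
Let $\cP_n(\gamma)$ be the set of laws \eqref{eq:model} that satisfy (A1), (A2) and $n^{-\gamma}\le\sigma\le1$. The minimax error $e_n(\gamma)$ is the infimum of all $e$ for which some estimator $\widehat H$ satisfies
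\[
\Pr\big\{|\widehat H-H(Y|X)|>e\big\}\le1/4\qquad\text{for every law in }\cP_n(\gamma).
\]
Define
\[
\gamma_1=\frac\beta d+\max\Big\{\frac2{3d-1},\frac1{d+2}\Big\},\qquad
\gamma_2=\frac\beta d+\max\Big\{\frac1d,\frac\beta{4\beta+d-4}\Big\}.
\]
The two coincide for $d=1$, and $\gamma_1<\gamma_2$ for $d\ge2$.

\begin{thm}\label{thm:main}
For all $d,D\ge1$ and $\beta\ge2$:
\begin{enumerate}
\item[(a)] If $0<\gamma<\gamma_1$, then $e_n(\gamma)\to0$.
\item[(b)] If $\gamma>\gamma_1$, then $\liminf e_n(\gamma)>0$. If $\gamma<\gamma_2$, then $\limsup e_n(\gamma)<\infty$.
\item[(c)] If $\gamma>\gamma_2$, then $e_n(\gamma)=\frac D2\,(\gamma-\gamma_2+o(1))\log n$.
\end{enumerate}
The lower bounds hold even if $X$ is known to be uniform and $U$ is known to be independent of $X$.
\end{thm}

The proof is in Section \ref{proof:main}. The formula for $\gamma_1$ can be read as a count. Measure $X$ in units of $n^{-1/d}$ and $Y$ in units of $n^{-\beta/d}$, and let $t\ll1$ be the noise level in these units. About $nt^d$ pairs lie within distance $t$, and each reveals a difference $U_1-U_2$. Differences determine only the modulus of the characteristic function, which does not determine the entropy.

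The phase has two sources. A triple of length $\sqrt t$ that is collinear to within $t$ reveals an asymmetric combination of three noise values, and there are about $nt^{(3d-1)/2}$ such triples. A close pair also shows $U_1+U_2$ through a fitting error of order one, which is worth $t^2$ units of information per pair. So the threshold should be at $nt^\kappa\approx1$, where
\[
\kappa=\min\Big\{\frac{3d-1}2,\ d+2\Big\},\qquad \gamma_1=\frac\beta d+\frac1\kappa .
\]
Triples are the better source for $d<5$, and weighted pairs for $d>5$.

\medskip\noindent
{\bf Geometric contribution}: The converse has to rule out all other configurations, with any number of points and any number of scales. The next lemma does this. Think of $z_1,\dots,z_m$ as the rescaled nearest neighbors of a sample at the origin. A smooth function can hide noise of size $S$ at the origin, and it can hide a common shift of size $A$ of the origin and its nearest neighbor.

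Fix an even $m\ge4$. For a polynomial $P$ of degree at most $m$, let $\|P\|$ be the Euclidean norm of its coefficients. Let $z_j=\rho_j\xi_j\in\reals^d$ be distinct points with $|\xi_j|=1$ and $0<\rho_1\le\dots\le\rho_m\le1$. Put
\[
S=\max\{P(0):\ \|P\|\le1,\ P(z_1)=\dots=P(z_m)=0\}.
\]
For $d\ge2$, put $A=w^2\rho_4\rho_5\cdots\rho_m$, where $w$ is the distance from the origin to the line through $z_2$ and $z_3$. For $d=1$, put $A=0$.

\begin{lemma}\label{lem:geometry}
We have $S\gtrsim\rho_1\cdots\rho_m$, and there is $C_0=C_0(d,m)$ such that the following hold.
\begin{enumerate}
\item[(i)] If $A\ge C_0S$, then $\rho_1\le\rho_2/m$, and some $P$ with $\|P\|\le C_0$ satisfies $P(0)=P(z_1)=A$ and $P(z_2)=\dots=P(z_m)=0$.
\item[(ii)] Suppose that the $z_j$ are obtained by sorting $m$ independent points, each uniform on the unit ball or on the unit sphere, with ties broken by label. Then $\E S^{-u}<\infty$ for $0<u<d$. Moreover, for every $0<\kappa'<\kappa$ and all $T\in(0,1]$,
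\begin{equation}\label{eq:joint}
\E\big[\,\ind\{S\le T\}\,\min\{1,T^2/A^2\}\,\big]\lesssim T^{\kappa'} .
\end{equation}
\end{enumerate}
\end{lemma}

The proof is in Section \ref{proof:geometry}. The independence and uniformity of the {\em directions} $\xi_j$ were used in \cite{GOV16} to compute a bias. Here they are what raises the exponent in \eqref{eq:joint} from $d$ to $\kappa$.

\section{Symmetric and Gaussian noise}

If the noise is symmetric, its odd moments vanish and close pairs suffice. If it is Gaussian, only the second moments are needed. Each assumption moves the threshold by an amount that can be determined exactly.

\begin{thm}\label{thm:shape}
\begin{enumerate}
\item[(a)] Restrict $\cP_n(\gamma)$ to laws with $q_x(u)=q_x(-u)$. Then $e_n(\gamma)\to0$ if $\gamma<(\beta+1)/d$, and $\liminf e_n(\gamma)>0$ if $\gamma>(\beta+1)/d$.
\item[(b)] Restrict $\cP_n(\gamma)$ to laws for which every $q_x$ is Gaussian. Then $e_n(\gamma)\to0$ if $\gamma<\gamma_2$, and Theorem \ref{thm:main}(c) continues to hold.
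\end{enumerate}
\end{thm}

For $d\ge5$ the three thresholds are distinct. Table \ref{tbl} gives some values.

\begin{table}[h]
\begin{center}
\begin{tabular}{lcccc}
\toprule
 & $d=1$ & $d=2$ & $d=4$ & $d=10$\\ \midrule
interpolation error, $\beta/d$ & $2$ & $1$ & $1/2$ & $1/5$\\
general noise, $\gamma_1$ & $3$ & $7/5$ & $15/22$ & $17/60$\\
symmetric noise, $(\beta+1)/d$ & $3$ & $3/2$ & $3/4$ & $3/10$\\
Gaussian noise, $\gamma_2$ & $3$ & $3/2$ & $3/4$ & $12/35$\\
\bottomrule
\end{tabular}
\end{center}
\caption{The exponents for surfaces of bounded curvature, $\beta=2$.}
\label{tbl}
\end{table}

\section{Mutual information}

To pass to $I(X;Y)=H(Y)-H(Y|X)$, we assume that the marginal law of $Y$ is not itself degenerate.

\begin{coro}\label{cor:mi}
Theorems \ref{thm:main} and \ref{thm:shape} hold with $H(X,Y)$ in place of $H(Y|X)$. If $D\le d$ and the classes are restricted to laws for which the density of $Y$ lies in $\cQ$, then they also hold with $I(X;Y)$ in place of $H(Y|X)$.
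\end{coro}

In the restricted class, $I(X;Y)=D\log(1/\sigma)+O(1)$. Consistent estimation of all values up to $I\to\infty$ therefore takes
\[
n=\exp\Big\{(1+o(1))\frac{I}{D\gamma_1}\Big\}
\]
samples. The exponential cost found in \cite{GVG15a} for particular estimators is thus unavoidable at every finite smoothness, and this is its exact rate. For two scalar variables and $\beta=2$, about $e^{I/3}$ samples suffice, whereas KSG needs at least about $e^{I}$.

\section{Where the bandwidth barrier lies}
\label{sec:barrier}

Call an estimator {\em stable} if, whenever the $X_i$ are distinct, changing one response $Y_i$ changes the estimate by at most $a_n$, for a fixed sequence $a_n=n^{-1+o(1)}$.

Resubstitution estimators are the main example. Suppose that the $i$-th summand depends only on the $i$-th sample and its $n^{o(1)}$ nearest neighbors, in the space of $X$ or of $(X,Y)$. Suppose also that it is clipped to $[-\log^2n,\log^2n]$, a range much wider than that of the target. A point is among the $j$ nearest neighbors of only $O(j)$ others \cite[Lemma 20.6]{BD15}, so the average is stable. This applies to the clipped KL and $k$-LNN estimates of $H(X,Y)-H(X)$, with the truncation to $O(\log n)$ neighbors used in \cite{GOV16}, for every degree and kernel.

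\begin{thm}\label{thm:barrier}
Let $\gamma>\beta/d$. If a stable estimator has error at most $e$ with probability at least $3/4$ under every law in $\cP_n(\gamma)$, then
\[
e\ \ge\ \frac D2\Big(\gamma-\frac\beta d-o(1)\Big)\log n .
\]
This holds even if $X$ is uniform and $U$ is standard Gaussian.
\end{thm}

The proof, in Section \ref{proof:rest}, shows why. For $\gamma>\beta/d$, samples with very different entropies can be coupled to agree outside $n^{1-c}$ points, for some $c>0$. An estimator can reach $\gamma_1$ only by giving those few points a large weight.

\section{Discussion}
\label{sec:discussion}

\subsection{Entropy estimation under strong dependence}
Convergence rates over fixed smoothness classes are well developed \cite{BSY19,JGH18,HJWW20}. The smoothness norms of the joint density in \eqref{eq:model} diverge as $\sigma\to0$, so those results do not locate our thresholds. Gorle and Weissman \cite{GW26} recently computed the limiting bias of KSG on a linear Gaussian channel at the scale $n\asymp e^{I}$. McAllester and Stratos \cite{MS20} showed that a distribution-free lower confidence bound on mutual information is $O(\log n)$. Berenfeld, Rosa and Rousseau \cite{BRR22} estimate a density near an unknown manifold at the optimal rate, provided that the layer is not too thin. To our knowledge, the critical thickness for entropy estimation in the model \eqref{eq:model} had not been determined.

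\subsection{Difference-based estimators}
Estimating the moments of regression noise from nearby design points is an old idea; see for example \cite{PP}. That unusually close pairs make a random design better than a grid for variance estimation was shown in \cite{RLTV08,SGWH20}.

The closest works are those of Dobriban, Mukherjee, Robins and Wang \cite{DMRW26} and of Aronow and Lopatto \cite{AP26}, on estimating a variance of constant order. Both correct a close pair by a local polynomial fit. Statistic (P) is a version of their construction, and for the variance the margin $1/d$ already follows from their bias bounds. Our lower bounds also use three devices that appear in \cite{AP26}: small connected components of a sparse design, interpolation by products of linear factors, and a random field of constant variance.

The new difficulty is that entropy depends on the phase that pair differences lose. This is the origin of the exponent $\gamma_1$, of (T) and (W), and of the joint bound \eqref{eq:joint}. Identifying symmetric noise from differences is standard in deconvolution \cite{DHM08}, and the target of (W) is a moment form of Kotlarski's identification argument \cite{Kot67}. Statistic (E) uses a twicing kernel \cite{NHR04}. Our hard noise laws use the fact that a sum and a difference of independent variables can have different entropies \cite{LaP08}.

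\subsection{What remains open}
We determine exponents, and do not describe the behavior at $\gamma=\gamma_1$ or $\gamma=\gamma_2$. The passage from moments to entropy is by compactness, so it gives neither a rate below $\gamma_1$ nor a practical algorithm. We have not treated $\beta<2$, or surfaces that are not graphs over known coordinates.

\section{Proof of Proposition \ref{pro:moments}}
\label{proof:moments}

Put $b=h^\beta+\bs\lambda$ and $t=\bs/b$. Then $\frac12\min\{\bs h^{-\beta},1/\lambda\}\le t\le1$, so the hypothesis on $\gamma$ gives
\begin{equation}\label{eq:margin}
n^{-\delta}=o(t).
\end{equation}

{\bf The rough fit.} Fix a small $c>0$. With probability tending to one, $|U_i|\le2\lambda$ for all first-half points, and every cube of the grid of side $ch$ inside $[0,1]^d$ contains such a point. Both facts follow from union bounds, since $\E e^{|U|}\le L$ and $nh^d=\lambda^{2d}$. Condition on a first half with these properties.

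Let $2B$ be the cube of side $2/\lambda$ centered at $x_0$, and consider a cube $h(z+[-1,1]^d)$ that meets it. The Taylor polynomial of $\theta\cdot g$ at $hz$ fits the data in this cube to within $O(b)$. It therefore differs from $P_z$ by $O(b)$ at the data points. For small $c$, equivalence of norms on polynomials of degree $\ell$ extends this bound to the coefficients of the difference in the variable $x/h-z$. The Taylor remainder has $\|\cdot\|_\beta$-norm $O(h^\beta)$ in that variable. Summing over the partition of unity, the function $R=(\theta\cdot g-\widehat g)/b$ satisfies
\begin{equation}\label{eq:R}
\|R(h\,\cdot)\|_\beta\lesssim1\qquad\text{on }h^{-1}(2B).
\end{equation}
Since $\beta\ge2$, $R(h\,\cdot)$ has a bounded Lipschitz gradient.

Each $F$ is homogeneous of degree $k$. So we may divide the residuals by $b$ and the targets by $b^k$, and write
\[
Z_i=R(X_i)+t\bU_i,\qquad \bU_i=(\sigma/\bs)\,\theta\cdot U_i .
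\]
We must show that the error is $o_P(t^k)$. By (A2), each conditional moment of $\bU_i$ is a bounded Lipschitz function of $X_i$. On $2B$ it equals its value at $x_0$ up to $o(1)$.

{\bf Fluctuations.} For (P) and (T), let $\Omega$ be the event that $\omega=1$. For (W), let it be $\{X_1,X_3\in B,\ |X_3-X_1|\le\eps,\ |X_2-X_1|\le h\eps\}$. For (E), let it be $\{X_1\in B,\ |X_2-X_1|\le2h\eps\}$. In each case $|\omega|\lesssim\ind_\Omega$. Also $\E\omega\asymp\pi:=\Pr(\Omega)$, since the kernels integrate to one and $p$ and $\zeta$ vary by $o(1)$ at the scale $h\eps$.

For a nonempty set $J$ of arguments, let $\pi_J$ be the supremum of $\Pr(\Omega\,|\,X_j,\,j\in J)$. Suppose that $|F|\lesssim f\prod_i(1+|\bU_i|)^k$ on $\Omega$, for a number $f$. Hoeffding's formula \cite{Hoe48} bounds the variance of the average of $\omega F$ over tuples by a constant times
\[
\sum_Jn^{-|J|}\,\E\Big[\big(\E[\omega F\,|\,(X_j,Y_j),\,j\in J]\big)^2\Big]\lesssim f^2\pi^2\varrho^2,\qquad\text{where }\varrho^2=\sum_J\frac{\pi_J}{n^{|J|}\pi}.
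\]
The same bound applies with $F=f=1$. Hence, if $\varrho\to0$,
\begin{equation}\label{eq:fluct}
\langle F\rangle_\omega=\frac{\E[\omega F]}{\E\omega}+O_P(f\varrho).
\end{equation}
Apart from the window $B$, the event $\Omega$ depends only on differences of design points. So a singleton $J$ contributes $O(\lambda^d/n)$ to $\varrho^2$ in all four cases.

{\bf Statistic (P).} On $\Omega$, $Z_1-Z_2=t(\bU_1-\bU_2)+O(\eps)$, and $\eps=o(t)$ by \eqref{eq:margin}. Thus the ratio of means is the target plus $o(t^k)$, and we may take $f=t^k$. Also $n^2\pi\asymp n^2\lambda^{-d}(h\eps)^d=\lambda^d$, so $\varrho\to0$.

{\bf Statistic (T).} On $\Omega$, \eqref{eq:R} gives
\[
|R(X_3)-(1-a)R(X_1)-aR(X_2)|\lesssim\frac{|v|}h+\frac{|X_2-X_1|^2}{h^2}\lesssim r^2=o(t).
\]
As $a=\frac12+o(1)$, the ratio of means is the target plus $o(t^k)$, and we may take $f=t^k$. Next,
\[
\pi\asymp\lambda^{-d}(hr)^d\cdot\frac{hr}{\lambda}(hr^2)^{d-1}=\lambda^{-d-1}h^{2d}r^{3d-1},\qquad\text{so}\qquad n^3\pi\asymp\lambda^{3d-1}.
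\]
Given any two of the points, the third lies within $O(hr^2)$ of a segment of length $O(hr)$. So $\pi_J\lesssim h^dr^{2d-1}$ when $|J|=2$, and such a set contributes $O(1/(nr^d))$ to $\varrho^2$. Hence $\varrho\to0$.

{\bf Statistic (W).} Here $\eps=o(t)$. Condition on $X_1=x$, $X_2=x+h\eps u$ and $X_3=x'$. By \eqref{eq:R}, the difference $\Delta=R(x)-R(x+h\eps u)$ is a linear function of $u$ of size $O(\eps)$, plus $O(\eps^2)$. Since $\bU_3$ is centered, the conditional mean of $F$ is
\[
\big(R(x)-R(x')\big)\,\E(\Delta+t\bU_1-t\bU_2)^{k-1}+t\,\E\big[\bU_1(\Delta+t\bU_1-t\bU_2)^{k-1}\big].
\]
The second term is the target plus $o(t^k)$. The first can be as large as $t^{k-1}$, and we must show that it cancels.

Let $\phi(x)$ be the $(k-1)$-th moment of the difference of two independent copies of $\bU$ given $X=x$. This is a bounded Lipschitz function. The binomial expansion gives
\[
\E(\Delta+t\bU_1-t\bU_2)^{k-1}=t^{k-1}\phi(x)+Q_x(u)+O(\eps^2t^{k-2}+h\eps t^{k-1}),
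\]
where $Q_x$ is a polynomial of degree less than $k$, with $Q_x(0)=0$ and coefficients $O(t^{k-1})$. The remainder is $o(t^k)$. Integrate against $K(u)p(x+h\eps u)\,du$, and use $p(x+h\eps u)=p(x)+O(h\eps)$. The kernel removes $Q_x$. Up to $o(\pi t^k)$, the contribution of the first term to $\E[\omega F]$ is therefore
\[
(h\eps)^d\,t^{k-1}\iint_{x,x'\in B,\ |x-x'|\le\eps}\big(R(x)-R(x')\big)\,p(x)p(x')\;p(x)\phi(x)\,dx\,dx' .
\]
Replacing the last factor $p(x)\phi(x)$ by $\frac12(p(x)\phi(x)+p(x')\phi(x'))$ changes this by $O(\pi t^{k-1}\eps)=o(\pi t^k)$. The integrand is then antisymmetric, and the integral vanishes.

For the fluctuations, take $f=t^{k-1}$. We have $\pi\asymp\lambda^{-d}\eps^d(h\eps)^d$. Also $\pi_{\{1,2\}}\lesssim\eps^d$, and $\pi_J\lesssim(h\eps)^d$ for the other two pairs. Thus
\[
\varrho^2\lesssim\frac{\lambda^d}n+\frac1{n\eps^d}+\frac1{(n\eps^d)^2}\lesssim\eps^2,
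\]
and $f\varrho\lesssim t^{k-1}\eps=o(t^k)$.

{\bf Statistic (E).} Here $\eps^\beta=o(t)$. On $\Omega$, the conditional mean of $F$ is $(R(X_1)-R(X_2))^2$ plus the target plus $o(t^2)$. Let $K_0=(h\eps)^{-d}K(\cdot/(h\eps))$ and $\cA\varphi=\varphi-K_0*\varphi$. Since $K$ is even,
\[
\iint\varphi_1(x)\,(2K_0-K_0*K_0)(x-y)\,\varphi_2(y)\,dx\,dy=\int\varphi_1\varphi_2-\int(\cA\varphi_1)(\cA\varphi_2).
\]
Put $\psi=\zeta p$ and expand the square. The terms without $\cA$ cancel, leaving
\[
\E\big[\omega\,(R(X_1)-R(X_2))^2\big]=2(h\eps)^d\int\Big[\big(\cA(R\psi)\big)^2-\cA(R^2\psi)\,\cA\psi\Big].
\]
The functions $\psi$, $R\psi$ and $R^2\psi$ are supported in $B$ and satisfy \eqref{eq:R}. By Taylor's theorem their images under $\cA$ are $O(\eps^\beta)$, and these images are supported in $2B$. So the display is $O(\pi\eps^{2\beta})=o(\pi t^2)$. Finally, we may take $f=\eps^2+t^2$, and $\varrho^2\lesssim1/(n\eps^d)=\eps^{4\beta-4}$. Hence $f\varrho\lesssim\eps^{2\beta}+t^2\eps^{2\beta-2}=o(t^2)$. \qed

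\section{Proof of Lemma \ref{lem:geometry}}
\label{proof:geometry}

The affine function $l_j(y)=\rho_j-\xi_j\cdot y$ has unit gradient, vanishes at $z_j$, and equals $\rho_j$ at the origin. The product $l_1\cdots l_m$ has bounded norm, so $S\gtrsim\rho_1\cdots\rho_m$. This product of radii does not depend on the ordering, and therefore $\E S^{-u}<\infty$ for $u<d$. When $d=1$, part (i) is vacuous and \eqref{eq:joint} is Markov's inequality. Assume from now on that $d\ge2$.

Let $s_j$ be the sine of the angle between $\xi_j$ and $\xi_{j+1}$. There is an affine function $l_{j,j+1}$ with unit gradient that vanishes on the line through $z_j$ and $z_{j+1}$, and whose value at the origin is the distance to that line. Computing the area of the triangle $0,z_j,z_{j+1}$ in two ways gives
\begin{equation}\label{eq:line}
l_{j,j+1}(0)=\frac{\rho_j\rho_{j+1}s_j}{|z_j-z_{j+1}|}\ge\frac{\rho_js_j}2 .
\end{equation}

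{\bf Part (i).} Since $S>0$, the hypothesis forces $w>0$. Let $\Phi=l_{2,3}\,l_4\cdots l_m$, so that $\Phi(0)=A/w$. The polynomial $l_1\Phi$ shows that $S\gtrsim\rho_1A/w$. For large $C_0$, the hypothesis therefore gives $\rho_1\le w/m\le\rho_2/m$.

Every factor of $\Phi$ has unit gradient and is at least $w$ at the origin. Hence $\Phi(z_1)/\Phi(0)$ lies between $(1-\rho_1/w)^m$ and $(1+\rho_1/w)^m$, and
\[
c=\frac w{\rho_1}\Big(\frac{\Phi(0)}{\Phi(z_1)}-1\Big)
\]
is bounded in terms of $m$ alone. The polynomial $P(y)=\Phi(y)(w+c\,\xi_1\cdot y)$ has bounded norm, vanishes at $z_2,\dots,z_m$, and equals $w\Phi(0)=A$ at both $0$ and $z_1$.

{\bf Part (ii).} Group the points as $(z_1,z_2),(z_3,z_4),\dots$. For each group, use whichever of $l_{j,j+1}$ and $l_jl_{j+1}$ is larger at the origin. By \eqref{eq:line},
\begin{equation}\label{eq:S}
S\gtrsim\prod_{j\ {\rm odd}}\rho_j\max\{s_j,\rho_{j+1}\}.
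\end{equation}
By \eqref{eq:line} and the ordering of the radii,
\begin{equation}\label{eq:A}
A\gtrsim s_2^2\,\rho_2^2\,\rho_4\rho_5\cdots\rho_m\ge s_2^2\prod_{j\ {\rm even}}\rho_j^2 .
\end{equation}
The two bounds involve different angles. Given the radii, the directions are i.i.d.\ uniform. By rotation invariance, $s_1,\dots,s_{m-1}$ are then i.i.d., with $\Pr\{s_j\le y\}\lesssim y^{d-1}$. Let $0<u<d$ and $0<v<\min\{2,(d-1)/2\}$. For $\rho\in(0,1]$,
\[
\E\max\{s_j,\rho\}^{-u}\le\E\max\{s_j,\rho\}^{-d}\lesssim\rho^{-1},\qquad \E s_2^{-2v}<\infty .
\]
Combining this with \eqref{eq:S} and \eqref{eq:A},
\[
\E\big[S^{-u}A^{-v}\,\big|\,\rho_1,\dots,\rho_m\big]\lesssim\prod_{j\ {\rm odd}}\rho_j^{-u}\prod_{j\ {\rm even}}\rho_j^{-1-2v}\le\prod_{j=1}^m\rho_j^{-\max\{u,\,1+2v\}} .
\]
The last exponent is smaller than $d$, so $\E[S^{-u}A^{-v}]<\infty$. The random variable in \eqref{eq:joint} is at most $(T/S)^u(T/A)^v$. Since $u+v$ can be arbitrarily close to $d+\min\{2,(d-1)/2\}=\kappa$, the claim follows. \qed

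\section{Proofs of Theorems \ref{thm:main} and \ref{thm:shape}}
\label{proof:main}

\subsection{Upper bounds}

We first record that finitely many moments nearly determine the entropy.

\begin{lemma}\label{lem:compact}
The class $\cQ$ is compact in $L^1$, and the entropy and all moments are continuous on it. For any $e>0$ and $C\ge1$ there are $k$ and $\delta_0>0$ with the following property. If $U$ and $U'$ have densities in $\cQ$, $s\in[1/C,C]$, and the mixed moments of $U$ and $sU'$ up to order $k$ differ by at most $\delta_0$, then $|H(U)-H(sU')|\le e$.
\end{lemma}

\begin{proof}
Compactness follows from the Kolmogorov--Riesz theorem and Fatou's lemma. Suppose that $q_j\to q$ in $L^1$ within $\cQ$. By interpolation, the convergence also holds in $L^{1+\alpha/2}$ and in $L^1(e^{|u|/2}du)$. The latter gives convergence of the moments and, by Cauchy--Schwarz, $\sqrt{q_j}\to\sqrt q$ in $L^1$. Since $|q\log q|\lesssim\sqrt q+q^{1+\alpha/2}$, generalized dominated convergence gives $H(q_j)\to H(q)$.

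If the last claim failed, compactness would produce $U$ and $sU'$ with the same moments and different entropies. This is impossible, because a law with an exponential moment is determined by its moments.
\end{proof}

In particular, on $\cQ$ the entropy is bounded, and the eigenvalues of the covariance are bounded away from $0$ and $\infty$.

{\bf Consistency.} Let $\gamma<\gamma_1$, and fix $x_0$ and $e>0$. Apply Proposition \ref{pro:moments} to whichever of (T) and (W) has the larger margin. Polarization over finitely many directions $\theta$ estimates each mixed moment of $\sigma U$ given $X=x_0$, of any order $j\le k$, with error $o_P(\sigma^j)$. Let $\widetilde\sigma^2$ be the trace of the estimated second moment matrix. Then $\widetilde\sigma\asymp\sigma$ with probability tending to one.

From a fixed countable dense subset of $(0,1]\times\cQ$, pick the first pair $(\sigma',q')$ such that the moments of $\sigma'U'$, with $U'\sim q'$, match the estimates to within $\delta'\widetilde\sigma^j$ at each order $j\le k$. Such a pair exists with probability tending to one. For small $\delta'$, the second moments force $\sigma'/\sigma\in[1/C,C]$, with $C$ independent of $k$ and $\delta'$. Take $k$ from Lemma \ref{lem:compact} and then $\delta'$ small. With probability tending to one, $D\log\sigma'+H(q')$ is within $e$ of $D\log\sigma+H(q_{x_0})$.

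Do this at the center of each cell of a fixed grid on $[0,1]^d$, and average with the empirical cell frequencies as weights. The weights sum to one, so their errors multiply only the bounded terms $H(q_x)$ in \eqref{eq:entropy}. By (A2) and Lemma \ref{lem:compact}, the functions $x\mapsto H(q_x)$ are equicontinuous. For a fine enough grid the total error is at most $3e$, with probability tending to one uniformly. This proves Theorem \ref{thm:main}(a).

For symmetric noise, use (P) and set the odd moments to zero. For Gaussian noise, estimate the covariance by (P) or (E), whichever has the larger margin, and use the formula for Gaussian entropy. This proves the consistency claims of Theorem \ref{thm:shape}.

{\bf Bounded and logarithmic error.} Fix $x_0$ and $\theta$, and let $\widehat\mu$ be the estimate of $\E V^2\asymp\sigma^2$ from the better of (P) and (E). For every $\gamma'<\gamma_2$, its error is $o_P(\max\{\sigma^2,n^{-2\gamma'}\})$. If $\gamma<\gamma_2$, then $\frac D2\log\widehat\mu$ has error $O(1)$ with probability tending to one.

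If $\gamma>\gamma_2$, output $\frac D2\log\widehat\mu$ when $\widehat\mu\ge n^{-2\gamma'}$, and $-\frac D2(\gamma+\gamma')\lambda$ otherwise. With probability tending to one, $\widehat\mu\asymp\sigma^2$ in the first case and $n^{-\gamma}\le\sigma\lesssim n^{-\gamma'}$ in the second. The error is thus at most $\frac D2(\gamma-\gamma')\lambda+O(1)$. Let $\gamma'\uparrow\gamma_2$.

\subsection{A prior that absorbs the noise}
\label{sec:prior}

In each lower bound we construct two priors, each supported on the class up to probability $o(1)$, under which $H(Y|X)$ takes two different deterministic values. We show that the two laws of the sample are at total variation distance $o(1)$. Then $e_n$ is at least half the gap for large $n$, since a more accurate estimator would give a test with both error probabilities at most $1/4+o(1)$.

Write $\dH^2(P,Q)=\int(\sqrt{dP}-\sqrt{dQ})^2$. This quantity is subadditive over products, jointly convex, and does not increase under a common randomized map. Total variation is at most $\dH$. We take $X$ uniform and $U$ independent of $X$, and describe a single coordinate of $Y$. The $D$ coordinates are generated independently given the design. This multiplies the entropy gap by $D$, and the conditional $\dH^2$ by at most $D$.

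Fix a small $\eta>0$ and an even $m\ge4$ with $m>1/(d\eta)$. From now on,
\[
h=n^{-1/d-\eta},\qquad b=h^\beta/\lambda,\qquad h'=h/(2\sqrt d\,m).
\]
Let $\Pi_z$, $z\in\Z^d$, be independent polynomials of degree at most $m$ with i.i.d.\ standard Gaussian coefficients. Put
\[
G(x)=\sum_z\chi(x/h'-z)\,\Pi_z(x/h'-z),\qquad g=g_0+bG .
\]
The fixed part is $g_0(x)=(x_1,\dots,x_D)$ if $D\le d$, and $g_0=0$ otherwise. Only polynomially many coefficients matter on $[0,1]^d$. With probability tending to one they are all $O(\sqrt\lambda)$, and then $\|bG\|_\beta=O(\lambda^{-1/2})$. Observing $Y_i$ is equivalent to observing
\[
G(X_i)+(\sigma/b)\,U_i .
\]

Join two design points if they are within distance $h/m$. The values of $G$ on different connected components are independent given the design. Let $\cE$ be the event that every $X_i$ has fewer than $m$ other design points within distance $h$. Then
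\[
\Pr(\cE^c)\lesssim n(nh^d)^m=n^{1-md\eta}\to0 .
\]
On $\cE$, each component has at most $m$ points and lies within distance $h$ of each of them. It suffices to show that $\E[\ind_\cE\,\dH^2]\to0$, where $\dH$ compares the two laws of the responses given the design.

For each $i$ with fewer than $m$ neighbors within distance $h$, list their offsets $(X_j-X_i)/h$. Pad the list to length $m$ with independent uniform points of the unit sphere. Let $S_i$, $A_i$ and $\rho_{1,i}$ be the resulting quantities of Lemma \ref{lem:geometry}. Given $X_i$ and the number of its neighbors, the offsets are i.i.d., with density at most $2^d$ times the uniform density on the unit ball. So the expectation bounds of the lemma apply, at the cost of a factor $2^{dm}$.

\begin{lemma}\label{lem:absorb}
There is $c>0$ such that the following holds on $\cE$. Let $i$ belong to a component ${\cal C}$, let $P$ have degree at most $m$ with $\|P\|\le1$, and put $v=(P((X_j-X_i)/h))_{j\in{\cal C}}$. Then the covariance of $(G(X_j))_{j\in{\cal C}}$ dominates $c^2vv^T$. Equivalently, this Gaussian vector is distributed as $cNv$ plus an independent Gaussian vector, where $N$ is standard normal.
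\end{lemma}

\begin{proof}
Only boundedly many $z$ contribute on ${\cal C}$, and for each of them $|h'z-X_i|\lesssim h$. Write $(G(X_j))_{j\in{\cal C}}=\Lambda a$, where $a$ is the standard Gaussian vector of their coefficients. Expand $P((x-X_i)/h)$ in the variable $x/h'-z$, for each such $z$. Since the translates of $\chi$ sum to one, this gives $v=\Lambda a_0$ with $|a_0|\lesssim1$. By Cauchy--Schwarz, $vv^T\preceq|a_0|^2\Lambda\Lambda^T$.
\end{proof}

\subsection{The lower bound at $\gamma_1$}

{\bf Two noise laws.} Fix an integer $M\ge1$ with $\eta(M+1)\ge d+2$. Let $V_0$, $J$ and $W$ be independent. Here $V_0$ is uniform on $[0,1]$ and $J$ is Bernoulli$(1/3)$. For a small $\vartheta>0$, let
\[
\Pr\{W=(-1)^jj\}=\vartheta\binom{M+1}j,\qquad1\le j\le M+1,
\]
and let $W=0$ otherwise. Put $U^\pm=V_0+J\pm W-\frac56$. These bounded variables have three properties.
\begin{itemize}
\item They are centered, and their moments agree up to order $M$. Indeed, $\sum_j(-1)^j\binom{M+1}jj^k=0$ for $1\le k\le M$, so the odd moments of $W$ vanish up to that order.
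\item For independent copies, $U_1^+-U_2^+$ and $U_1^--U_2^-$ have the same law, because $W_1-W_2$ is symmetric.
\item Their entropies differ for small $\vartheta$. The entropy of $U^\pm$ is the discrete entropy of $J\pm W$, which is
\[
H(J)+\Pr\{J\pm W\notin\{0,1\}\}\log(1/\vartheta)+O(\vartheta).
\]
Only the value $W=-1$ contributes differently to the two probabilities. So $H(U^+)-H(U^-)=\frac{M+1}3\,\vartheta\log(1/\vartheta)+O(\vartheta)$.
\end{itemize}
Both densities are at most $1$ and have total variation at most $2$. For small $\vartheta$, $\E e^{|U^\pm|}$ is bounded by an absolute constant. Thus their $D$-fold products lie in $\cQ$ when $L\ge L_0$, whatever the value of $M$. Fix such a $\vartheta$, independent of $n$.

{\bf Replacing the noise.} Let $\gamma>\gamma_1$, and take $\sigma=n^{-\gamma}$ under both hypotheses. Put
\[
t=\sigma/b=\lambda\,n^{-(\gamma-\beta/d-\beta\eta)},\qquad T=t^{1-\eta}.
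\]
Call $i$ {\em exposed} if $S_i\le T$. We claim that on $\cE$, the two laws of the responses on a component ${\cal C}$ satisfy
\begin{equation}\label{eq:component}
\dH^2\lesssim\sum_{i\in{\cal C}}\Big[t^{d+2}+\ind\{S_i\le T\}\min\{1,T^2/A_i^2\}\Big].
\end{equation}
This is trivial if some exposed $i\in{\cal C}$ has $A_i<C_0T$. Otherwise Lemma \ref{lem:geometry}(i) applies to every exposed $i\in{\cal C}$. Since $\rho_{1,i}\le1/m$, its nearest neighbor $i'$ is a design point of ${\cal C}$. Every other design point is at least four times as far from $X_i$, so $i$ is also the nearest neighbor of $i'$. Hence the distinct pairs $\{i,i'\}$ are disjoint.

Change the noise law from $U^+$ to $U^-$ on one such pair at a time, and then on one remaining point at a time. There are at most $m$ steps. By the triangle inequality it suffices to bound each step.

{\em A remaining point $j$.} It is not exposed, so some $P$ with $\|P\|\le1$ equals $T$ at $j$ and vanishes on the rest of ${\cal C}$. By Lemma \ref{lem:absorb}, the responses before and after the step are the same randomized function of $tU^\pm+cTN$. Expand the Gaussian density to order $M$ in the shift $tU^\pm$. The moments agree, so the two densities are at $L^1$ distance $O((t/T)^{M+1})=O(t^{d+2})$. This distance bounds $\dH^2$.

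{\em A pair $\{i,i'\}$.} Apply Lemma \ref{lem:absorb} to the polynomial of Lemma \ref{lem:geometry}(i), divided by $C_0$. With $c'=c/C_0$, the responses before and after the step are the same randomized function of
\[
\big(tU_1^\pm+c'A_iN,\ \ tU_2^\pm+c'A_iN\big).
\]
Couple the two noise pairs so that $U_1^+-U_2^+=U_1^--U_2^-$. Given the noise, the two vectors are Gaussians on the same line, with the same variance. In each coordinate the standard deviation is $c'A_i$ and the means differ by $O(t)$. By convexity, $\dH^2\lesssim t^2/A_i^2\le T^2/A_i^2$. This proves \eqref{eq:component}.

Sum \eqref{eq:component} over the components, and apply \eqref{eq:joint}. Since $\kappa\le d+2$, for every $\kappa'<\kappa$ we get
\[
\E[\ind_\cE\,\dH^2]\lesssim n\,t^{(1-\eta)\kappa'} .
\]
As $\gamma-\beta/d>1/\kappa$, this tends to zero when $\eta$ is small and $\kappa'$ is close to $\kappa$. The entropy gap does not depend on $n$. This completes the proof of Theorem \ref{thm:main}(b).

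\subsection{The lower bound for symmetric noise}

Let $U^+$ be uniform on $[-1,1]$. Let $U^-$ have density $\frac12(1+\vartheta Q)$ there, where $Q$ is a Legendre polynomial of even degree greater than $M$ and $\vartheta$ is small. The two laws are symmetric and admissible, their moments agree up to order $M$, and $H(U^-)<H(U^+)$.

Use $\dH^2\le2$ on the components that contain an exposed point, and replace the noise one point at a time on the others. By Lemma \ref{lem:geometry}(ii), for every $u<d$,
\[
\E[\ind_\cE\,\dH^2]\lesssim n\,(t^{d+2}+T^u).
\]
If $\gamma>(\beta+1)/d$, this tends to zero for small $\eta$ and $u$ close to $d$. This proves Theorem \ref{thm:shape}(a).

\subsection{The lower bound at $\gamma_2$}
\label{sec:gauss}

Let $\gamma_2<\gamma'<\gamma$ and let $U$ be standard Gaussian. We compare $\sigma_0=n^{-\gamma}$ with $\sigma_1=n^{-\gamma'}$, so the entropy gap is $D(\gamma-\gamma')\lambda$. Put $t=\sigma_1/b$.

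On a component, the rescaled responses will be centered Gaussian, with covariances $\Sigma_0$ and $\Sigma_1$ that dominate the covariance of $G$. Apply Lemma \ref{lem:absorb} to the polynomial defining $S_i$, and average over the points of the component. This gives $\Sigma_0,\Sigma_1\succeq(c^2/m)\,{\rm diag}(S_i^2)$. Put $\Delta=\Sigma_1-\Sigma_0$. Bounding $\dH^2$ by the symmetrized Kullback--Leibler divergence,
\begin{equation}\label{eq:gauss}
\dH^2\le\tfrac12\,{\rm tr}\big(\Sigma_0^{-1}\Delta\Sigma_1^{-1}\Delta\big)\lesssim\sum_{i,j}\frac{\Delta_{ij}^2}{S_i^2S_j^2}.
\end{equation}

{\bf Case 1: $d\le4$.} Use $g=g_0+bG$ under both hypotheses. Then $\Delta$ is diagonal, with entries at most $t^2$. So on each component
\begin{equation}\label{eq:diag}
\dH^2\lesssim\sum_i\min\{1,t^4/S_i^4\}.
\end{equation}
For $u<d\le4$, each term is at most $(t/S_i)^u$. Hence $\E[\ind_\cE\,\dH^2]\lesssim nt^u$ for the whole sample. Since $\gamma'>(\beta+1)/d$, this tends to zero for small $\eta$ and $u$ close to $d$.

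{\bf Case 2: $d\ge5$.} Put $\eps=t^{1/\beta}$. With i.i.d.\ standard normal $N_z$, independent of $G$, define
\[
\Gamma(y)=\frac{\sum_zN_z\chi(y-z)}{\big(\sum_z\chi(y-z)^2\big)^{1/2}} .
\]
This smooth field has unit variance, and its values at distance more than $2\sqrt d$ are independent. Under $\sigma_0$ only, add $(\sigma_1^2-\sigma_0^2)^{1/2}\,\Gamma(x/(h\eps))$ to $g$. With probability tending to one, the added function has $\|\cdot\|_\beta$-norm $O(\sigma_1(h\eps)^{-\beta}\sqrt\lambda)=O(\lambda^{-1/2})$. Since $\eps\to0$, different components remain independent.

Now $\Delta_{ii}=0$ and $|\Delta_{ij}|\le t^2\,\ind\{|X_i-X_j|\le2\sqrt d\,h\eps\}$. By \eqref{eq:gauss} and $2S_i^{-2}S_j^{-2}\le S_i^{-4}+S_j^{-4}$,
\[
\dH^2\lesssim t^4\sum_iS_i^{-4}\,\ind\{\rho_{1,i}\le2\sqrt d\,\eps\}.
\]
Use $S\gtrsim\rho_1\cdots\rho_m$. As $d>4$, the function $|z|^{-4}$ is integrable on the unit ball, and its integral over $|z|\le2\sqrt d\,\eps$ is $O(\eps^{d-4})$. Thus
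\[
\E[\ind_\cE\,\dH^2]\lesssim n\,t^4\eps^{d-4}=n\,t^{(4\beta+d-4)/\beta}.
\]
Since $\gamma'>\gamma_2$, this tends to zero for small $\eta$.

In both cases $e_n\ge\frac D2(\gamma-\gamma')\lambda$ for large $n$. Letting $\gamma'\downarrow\gamma_2$ completes the proofs of Theorem \ref{thm:main}(c) and Theorem \ref{thm:shape}(b). \qed

\section{Proofs of Corollary \ref{cor:mi} and Theorem \ref{thm:barrier}}
\label{proof:rest}

{\bf Corollary \ref{cor:mi}.} By Lemma \ref{lem:compact}, matching sample moments estimates the entropy of a directly observed density in $\cQ$ to any fixed accuracy, with probability tending to one uniformly. This applies to $H(Y)$ in the restricted class. It also applies to $H(X)$, because (A1) places $p$ in a class of the same form on $\reals^d$. Our upper bounds hold with probability tending to one, and our lower bounds tolerate an additional failure probability $o(1)$. So both transfer, provided that the priors respect the restriction on $Y$.

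To check this, recall that $g_0(x)=(x_1,\dots,x_D)$ and that $\|g-g_0\|_\beta=o(1)$ with probability tending to one. For fixed $x_{D+1},\dots,x_d$, the map $g$ is then a diffeomorphism of $[0,1]^D$ onto its image, close to the identity and with Lipschitz derivative. The image of the uniform law has bounded support, and a density that is bounded and has bounded variation. Averaging over the remaining coordinates and convolving with the law of $\sigma U$ preserve the last two bounds and give a bounded exponential moment. So the density of $Y$ lies in $\cQ$ for $L\ge L_0$. \qed

\medskip\noindent
{\bf Theorem \ref{thm:barrier}.} Let $\beta/d<\gamma'<\gamma$, and use the hypotheses of Case 1 in Section \ref{sec:gauss}. For small $\eta$, we have $t=\sigma_1/b\le n^{-c}$ for some $c>0$ and all large $n$. The bound \eqref{eq:diag} holds in every dimension. It shows that on $\cE$, the two laws on a component are at total variation distance $O(\sum_i(t/S_i)^{1/2})$.

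Use the same design under both hypotheses, and couple the responses optimally on each component. Components have at most $m$ points, and $\E[\ind_\cE S_i^{-1/2}]\lesssim1$. So the expected number of differing responses on $\cE$ is $O(n\sqrt t)=O(n^{1-c/2})$. The two values of a stable estimator therefore differ by $o_P(1)$. With probability at least $1/2-o(1)$, both are within $e$ of their respective targets. Hence $2e\ge D(\gamma-\gamma')\lambda-o(1)$. Let $\gamma'\downarrow\beta/d$. \qed

\end{document}
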